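\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Selective Verification Against Stealthy Attacks on the Smart Grid:\\ Tight Offline Tradeoffs for Power-Law Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smart grid saves cost by exploiting the delay tolerance of energy demands. Abdallah et al.\ showed that an attacker who narrows the reported time windows can turn this saving into a loss without any consumer noticing, and they left the design of a defense open. We study an offline operator who may verify $K$ of the received demands, facing an attacker who alters at most $B$. The cost of a load $E$ in a time slot is $E^b$, with $b>1$. For total-energy demands, the best ratio to the attack-free cost that a deterministic operator can guarantee is exactly $(1+B/K)^b$ when $B$ divides $K$, and is infinite when $K<B$. The upper bound extends to every nondecreasing convex cost: the attack does no more harm than a uniform growth of demand by the factor $1+B/K$. As $K/B\to\infty$, randomization reduces the excess cost by a factor of exactly four. Two rounds of verification achieve an excess of order $B/K$, whereas one round in general achieves only order $(B/K)^{1/b}$. For constant-power demands, the optimal deterministic excess is asymptotic to $(b-1)^{1-1/b}(B/K)^{1/b}$, even with unlimited rounds. None of these guarantees depends on the number of consumers, their delay tolerance, or a statistical model of the demands.
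\end{abstract}

\section{Introduction}

Demand response relies on consumers telling the operator how long their demands can wait. Abdallah, Zheng, Shroff, El Gamal and El-Fouly~\cite{AZ15}, extending~\cite{AZ12}, observed that these messages are an attractive target. An attacker can replace each time window by a narrower one, so that the operator is forced to create peaks. Every consumer is still served correctly and has no reason to complain. The resulting cost can exceed that of a grid with no communication at all, and the damage grows with the flexibility that the consumers offer.

That work treats the attacker's side. It names the weakness of the operator as its main limitation, and it asks for algorithms with guaranteed performance when some demands are forged, for a way to identify the critical channels, and for adaptive defenses. In this paper we address these questions by giving the operator one additional ability. After receiving the demands, it may \emph{verify} $K$ of them over a trusted but expensive channel, such as a direct confirmation from the consumer.

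The difficulty is to decide whom to ask. A forged urgent demand looks like a genuine one. Moreover, correcting one demand changes the schedule, and with it the set of demands that matter. We nevertheless determine the worst-case damage. Our contributions are listed below. Unless stated otherwise, the setting is offline, at most $B$ demands are altered, and the cost per slot is $E^b$ for a fixed $b>1$.

\begin{itemize}
\item For total-energy demands, the optimal deterministic damage ratio is exactly $(1+B/K)^b$ when $B$ divides $K$, and is infinite when $K<B$ (Theorems~\ref{thm:upper} and~\ref{thm:exact}). Expressed as a growth in demand, the upper bound holds for all convex demand models and all nondecreasing convex costs. The optimal strategy searches over sets of $B$ consumers. A second strategy does not know $B$, only solves ordinary scheduling problems, and obtains the same guarantee with $B-1$ more verifications (Theorem~\ref{thm:price}).

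\item For the same demands and $K\ge4B$, two rounds of parallel verifications give the ratio $1+O(B/K)$. With one round the best ratio is $1+\Theta((B/K)^{1/b})$, for even $B$ and $2B\le K\le B^2/8$ (Theorems~\ref{thm:one}--\ref{thm:two}). The optimal randomized ratio is $1+(b/4+o(1))B/K$ as $K/B\to\infty$ (Theorem~\ref{thm:rand}).

\item For constant-power demands, we find the optimal deterministic ratio up to an additive $O(B/K)$ when $B$ divides $K$. As $K/B\to\infty$ it is $1+(1+o(1))(b-1)^{1-1/b}(B/K)^{1/b}$ (Theorem~\ref{thm:cp}). Holding the excess cost to a small fraction $\varepsilon$ therefore takes $\Theta(B/\varepsilon)$ verifications in one model and $\Theta(B/\varepsilon^b)$ in the other.

\item Against online attacks on total-energy demands that are repeated over many periods, we give a rule for moving $K$ protected channels. It competes with every fixed choice of $B\le K$ channels, up to a growth in demand by $(K+1)/(K+1-B)$ and an additive term (Theorem~\ref{thm:online}).
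\end{itemize}

Section~\ref{sec:related} reviews related work and Section~\ref{sec:model} states the model. Sections~\ref{sec:te} and~\ref{sec:cp} treat the two types of demands. Section~\ref{sec:num} evaluates the bounds, Section~\ref{sec:obs} draws lessons for the operator, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

The scheduling framework is due to Koutsopoulos and Tassiulas~\cite{KT}, and the attack model is that of~\cite{AZ15}. Without an attacker, the total-energy problem is the speed scaling problem of Yao, Demers and Shenker~\cite{YDS}. Defenses have been developed for other attacks on the grid, including meter protection for state estimation~\cite{KP}, attenuation of attacks on real-time prices~\cite{GCQ}, and correction of falsified demand forecasts~\cite{Day}. Zhang, Zheng and Shroff~\cite{ZZS} study a game against a stealthy attacker in which resources are limited. We know of no earlier tradeoff between verification and damage for the attack of~\cite{AZ15}.

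Selective verification was used in mechanism design by Fotakis, Tzamos and Zampetakis~\cite{FTZ}. The closest work to ours is that of Gouleakis, Tzamos and Zampetakis~\cite{GTZ}. Among other results, they certify the value of a packing or covering linear program within $1\pm\varepsilon$ by sampling $O(1/\varepsilon)$ records in proportion to their contributions. If $B$ records are invalid, discarding those found and repeating gives an accurate value, with constant probability, after $O((B+1)/\varepsilon)$ verifications. The order $B/\varepsilon$ for randomized sequential strategies is thus suggested by their work, and our Lemma~\ref{lem:price} is a convex version of their duality argument. What is new here is the exact deterministic tradeoff, the sharp randomized constant, the number of rounds required, and the tradeoff for nonconvex demands. In addition, a forged demand cannot be discarded in our problem, since it must still be served. Scheduling with explorable uncertainty~\cite{DEMM,BDKLP} also uses queries, but there a query consumes processing and may shorten a job.

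Several of our tools have antecedents. Averaging over disjoint omitted sets resembles the shifting technique~\cite{HM}. The accounts in Algorithm~\ref{alg:price} follow the primal-dual method for covering~\cite{BE} and Phragm\'en's voting rule~\cite{BFJL}. The analysis of Algorithm~\ref{alg:greedy} adapts that of greedy load balancing~\cite{AAG}. The Hardy--Littlewood maximal inequality was used for online speed scaling in~\cite{BKP}. The rule in Section~\ref{sec:online} is akin to counter-based algorithms for frequent items~\cite{MAE}.

\section{Problem Formulation}\label{sec:model}

\subsection{Demand Model}

There are $n$ consumers and $T$ time slots. The demand of consumer $j$ determines a nonempty compact set $X_j\subset\mathbb R_+^T$ of acceptable service profiles. As in~\cite{AZ15}, we consider two types of demands.

\begin{enumerate}
\item A \emph{total-energy} demand $(a,d,e)$ accepts every nonnegative vector that is supported on the window $[a,d]$ and has sum $e>0$. This set is convex.
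\item A \emph{constant-power} demand $(a,d,s,p)$ accepts every vector that equals $p>0$ in exactly $s$ slots of $[a,d]$ and is zero elsewhere.
\end{enumerate}

The attacker alters a demand by replacing it with one or more \emph{pieces}, which are demands whose windows lie inside the original window. Total-energy pieces have energies that sum to $e$. Constant-power pieces have power $p$, disjoint windows, and service times that sum to $s$. An unaltered demand is a single piece. We assume that the operator knows to which consumer each piece is to be delivered. The report of consumer $j$ then defines a nonempty set $Y_j$ of profiles, obtained by serving all its pieces, and
\[
Y_j\subseteq X_j .
\]
This inclusion is the reason that consumers do not notice the attack.

A \emph{schedule} for an instance $Z=(Z_1,\dots,Z_n)$ is a choice of profiles $x_j\in Z_j$, and its \emph{load} is $\sum_jx_j$. A load $y$ costs $\Phi(y)$, where $\Phi:\mathbb R_+^T\to\mathbb R_+$ is convex and nondecreasing in each coordinate. For $\rho\ge1$ define
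\[
C_\rho(Z)=\min\Big\{\Phi\Big(\rho\sum_jx_j\Big):x_j\in Z_j\text{ for all }j\Big\},\qquad C(Z)=C_1(Z).
\]
Thus $C_\rho$ is the optimal cost after all demands grow by the factor $\rho$. The main example is the \emph{power cost} $\Phi(y)=\sum_ty_t^b=\|y\|^b$, where $b>1$ and $\|\cdot\|$ is the $\ell_b$ norm. In that case $C_\rho=\rho^bC$. Powers, maxima and inequalities of vectors are taken coordinatewise.

\subsection{Selective Verification}

The operator receives all the reports before scheduling. It may then verify up to $K$ consumers, and each choice may depend on the earlier answers. Verifying $j$ reveals its true demand. The \emph{current instance} $Z$ has $Z_j=X_j$ for verified consumers and $Z_j=Y_j$ for the others. An unverified report may be genuine, so the operator must honor it. The operator therefore pays $C(Z)$ for the final instance $Z$. A verification never increases $C(Z)$.

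It matters that verification comes after the attack. Suppose instead that $K<n$ channels, known to the attacker, are protected in advance, and that all demands are $(1,T,1)$. Compressing one unprotected demand into a single slot raises the power cost from $n^bT^{1-b}$ to at least $1$. This ratio is unbounded as $T\to\infty$.

\subsection{The Game Between the Operator and the Attacker}

Let $B\ge1$. For the power cost, define the \emph{damage ratio}
\[
R(B,K)=\inf_{\text{strategies}}\ \sup\ \frac{C(Z)}{C(X)} .
\]
The infimum is over deterministic strategies with at most $K$ verifications. The supremum is over $n$, $T$, the true demands, and the attacks that alter at most $B$ of them. We write $R_E$ for total-energy demands and $R_P$ for constant-power demands. The ratio $R_E^{\rm rand}$ is defined in the same way for randomized strategies and expected cost. There the attacker knows the strategy but not its random choices, and the limit $K$ must hold in every run.

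Our deterministic upper bounds are stronger than this definition requires. For a set $S$ of consumers, let $Y^S$ be the reported instance with the true demands of $S$ restored. We compare with $Y^S$ for \emph{every} $S$ of size at most $B$, however many demands were altered. If at most $B$ were altered, we can take $Y^S=X$. Otherwise the comparison is with an operator who knows the attack and undoes it on the best $B$ consumers. Throughout, $F$ denotes the set of currently unverified members of $S$, and we use the fact that
\begin{equation}\label{eq:incl}
Y^S_j\subseteq Z_j\qquad\text{for all }j\notin F .
\end{equation}

\section{Total-Energy Demands: Verification Strategies and Performance Bounds}\label{sec:te}

We first find the optimal deterministic strategy. We then consider efficiency, the number of rounds, randomization, and online attacks. Theorems~\ref{thm:upper}, \ref{thm:price} and~\ref{thm:online} use only the convexity of the sets $Y_j\subseteq X_j$ and allow any $\Phi$ as above. They therefore cover time-dependent costs and peak load. With coordinates indexed by bus and slot, they also cover nondecreasing convex network costs.

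\subsection{An Optimal Strategy}

The strategy repeatedly asks which $B$ unverified consumers it would most like to leave out, and verifies them. It takes a parameter $\rho\ge1$ and requires $\kappa=\lfloor K/B\rfloor\ge1$.

\begin{algorithm}[H]
\caption{Leave-Out Verification}\label{alg:leave}
\begin{algorithmic}[1]
\FOR{$i=0,1,\dots,\kappa$}
\STATE Choose a set $D_i$ of at most $B$ unverified consumers, and profiles $x^i_j\in Z_j$ for all $j\notin D_i$, so as to minimize $\Phi(\rho y^i)$, where $y^i=\sum_{j\notin D_i}x^i_j$;
\STATE If $i<\kappa$, verify the consumers in $D_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:leave}
In either demand model, the sets $D_0,\dots,D_\kappa$ are disjoint, every profile $x^i_j$ is feasible in the final instance, and $\Phi(\rho y^i)\le C_\rho(Y^S)$ for all $i$ and all $|S|\le B$.
\end{lem}
\begin{IEEEproof}
The first two claims hold because verified consumers are never left out again and the sets $Z_j$ only grow. For the third, take a schedule that attains $C_\rho(Y^S)$ and omit the consumers in $F$. By~\eqref{eq:incl}, this is a candidate in step~2. Its value is at most $C_\rho(Y^S)$ because $\Phi$ is nondecreasing.
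\end{IEEEproof}

The operator thus holds $\kappa+1$ cheap partial schedules, and each consumer is missing from at most one of them. This is true whether or not any verification has exposed a forgery.

\begin{thm}\label{thm:upper}
Let the demand sets be convex, let $\Phi$ be nondecreasing and convex, and let $K\ge B$. With $\rho=1+1/\lfloor K/B\rfloor$, Algorithm~\ref{alg:leave} uses at most $K$ verifications and achieves
\[
C(Z)\le C_\rho(Y^S)\qquad\text{for all }|S|\le B .
\]
\end{thm}
\begin{IEEEproof}
Let $\bar x_j$ be the average of $x^i_j$ over the indices $i$ with $j\notin D_i$. By Lemma~\ref{lem:leave} there are $\kappa$ or $\kappa+1$ such indices, and $\bar x_j\in Z_j$ by convexity. Since profiles are nonnegative,
\[
\sum_j\bar x_j\le\frac1\kappa\sum_{i=0}^\kappa y^i=\frac1{\kappa+1}\sum_{i=0}^\kappa\rho y^i .
\]
Monotonicity and convexity of $\Phi$ give $C(Z)\le\frac1{\kappa+1}\sum_i\Phi(\rho y^i)\le C_\rho(Y^S)$.
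\end{IEEEproof}

\begin{thm}\label{thm:exact}
For the power cost, $R_E(B,K)=\infty$ if $K<B$. If $K\ge B$, then
\[
\Big(1+\frac BK\Big)^b\le R_E(B,K)\le\Big(1+\frac1{\lfloor K/B\rfloor}\Big)^b .
\]
In particular, $R_E(B,K)=(1+B/K)^b$ when $K$ is a positive multiple of $B$.
\end{thm}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:upper}. If $K<B$, let $B$ demands $(1,T,1)$ all be reported as $(1,1,1)$. One remains unverified, so $C(Z)\ge1$, whereas $C(X)=B^bT^{1-b}\to0$ as $T\to\infty$.

For $K\ge B$, let $K+B$ consumers report $(1,1,1)$, and run the strategy with every verification confirming the report. At least $B$ consumers remain unverified. Let $B$ of these have the true demand $(1,T,1)$, and let all other reports be genuine. The strategy behaves in the same way on this instance and pays $(K+B)^b$. Spreading the altered demands over the slots $2,\dots,T$ shows that $C(X)\le K^b+B^b(T-1)^{1-b}$. Now let $T\to\infty$.
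\end{IEEEproof}

\subsection{An Efficient Strategy for an Unknown Budget}

Algorithm~\ref{alg:leave} needs $B$, and a direct implementation enumerates $n^{O(B)}$ sets. Both drawbacks can be removed by using prices.

Let $Z$ have convex sets, and let $(x_j)$ be an optimal schedule with load $y$. Extend $\Phi$ to $\mathbb R^T$ by $u\mapsto\Phi(\max(u,0))$, which is finite, convex and nondecreasing. By the optimality condition for convex programs, there is a subgradient $\lambda$ at $y$ such that $y$ minimizes $\ip\lambda\cdot$ over all feasible loads. Monotonicity gives $\lambda\ge0$. For the power cost, $y$ is unique and $\lambda=by^{b-1}$. The \emph{bill} of consumer $j$ is
\begin{equation}\label{eq:bill}
w_j=\ip\lambda{x_j}=\min_{x\in Z_j}\ip\lambda x .
\end{equation}
Write $W=\sum_jw_j=\ip\lambda y$ and $w(F)=\sum_{j\in F}w_j$.

\begin{lem}\label{lem:price}
For every $S$ and every $\rho\ge1$,
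\[
C(Z)\le C_\rho(Y^S)+\rho\,w(F)-(\rho-1)W .
\]
\end{lem}
\begin{IEEEproof}
Let $z$ be the load of a schedule that attains $C_\rho(Y^S)$. By~\eqref{eq:incl}, \eqref{eq:bill} and $\lambda\ge0$, we have $\ip\lambda z\ge W-w(F)$. Hence $\Phi(\rho z)\ge\Phi(y)+\ip\lambda{\rho z-y}\ge C(Z)+\rho(W-w(F))-W$.
\end{IEEEproof}

A damaging attack must therefore keep a large share of the total bill on unverified forged demands. The next algorithm accumulates these shares as the prices change.

\begin{algorithm}[H]
\caption{Verification by Accumulated Bills}\label{alg:price}
\begin{algorithmic}[1]
\STATE Give each consumer an account with value $0$;
\FOR{$i=1,\dots,K$}
\STATE Compute the bills of the current instance, and stop if no unverified consumer has a positive bill;
\STATE Raise the account of each unverified consumer $j$ at rate $w_j$ until one of these accounts equals $1$;
\STATE Verify one unverified consumer whose account equals $1$.
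\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:price}
Let the demand sets be convex and let $\Phi$ be nondecreasing and convex. Simultaneously for all $B\le K$ and all $|S|\le B$, Algorithm~\ref{alg:price} achieves
\[
C(Z)\le C_\rho(Y^S),\qquad\rho=\frac{K+1}{K+1-B}.
\]
\end{thm}
\begin{IEEEproof}
Suppose that the inequality fails for the final instance. Then it fails for every earlier instance as well. By Lemma~\ref{lem:price}, all these instances satisfy
\[
w(F)>\frac{\rho-1}\rho W=\frac B{K+1}W .
\]
In particular $w(F)>0$, so the algorithm does not stop early, and we can perform step~4 once more on the final instance. After this, at least $K+1$ accounts equal $1$. The accounts of $S$ have received more than a fraction $B/(K+1)$ of the total, so their sum exceeds $B$. This is impossible because no account exceeds $1$.
\end{IEEEproof}

With $K+B-1$ verifications the factor becomes $1+B/K$. Algorithm~\ref{alg:price} is therefore within $B-1$ verifications of the lower bound in Theorem~\ref{thm:exact}. It solves one scheduling problem per verification, and for the power cost each takes polynomial time~\cite{YDS}.

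\subsection{Strategies with One or Two Rounds}

Waiting for one answer at a time may be too slow. In a \emph{round}, the operator chooses a set of consumers and verifies them in parallel. Throughout this subsection $\Phi$ is the power cost.

\subsubsection{One Round}
The following algorithm ranks the consumers without reference to $B$ or $K$. It solves $O(n^2)$ scheduling problems, each for a single consumer.

\begin{algorithm}[H]
\caption{One-Round Verification}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $y^0\gets0$;
\FOR{$i=1,\dots,n$}
\STATE Choose an unranked consumer $j$ and $x\in Y_j$ minimizing $\Phi(y^{i-1}+x)$, give $j$ rank $i$, and set $y^i\gets y^{i-1}+x$;
\ENDFOR
\STATE Verify the last $\min(K,n)$ consumers in the ranking.
\end{algorithmic}
\end{algorithm}

Let $\gamma_b=\sup_{h\ge0}\{(1+h)^b-2h^b\}$. This is finite, and $\gamma_2=2$.

\begin{thm}\label{thm:one}
For the power cost, in either demand model, and for all $|S|\le B\le K$, Algorithm~\ref{alg:greedy} achieves
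\[
C(Z)\le\bigg(1+\Big(\frac{\gamma_bB}{K+1-B}\Big)^{1/b}\bigg)^bC(Y^S).
\]
\end{thm}
\begin{IEEEproof}
We may assume $n>K$. Number the consumers by rank and let $\Delta_j=\Phi(y^j)-\Phi(y^{j-1})$. Since $\Phi$ is separable and convex,
\begin{equation}\label{eq:super}
\Phi(y+x)-\Phi(y)\le\Phi(y'+x)-\Phi(y')\qquad\text{for }0\le y\le y',\ x\ge0 .
\end{equation}
It follows that $\Delta_1\le\dots\le\Delta_n$. Put $\theta=\Delta_{n-K}$ and $y=y^{n-K-1}$, so that $\sum_j\min(\Delta_j,\theta)=\Phi(y)+(K+1)\theta$.

Let $(z_j)$ be optimal for $Y^S$, with load $z$. If $j\notin S$, then $z_j\in Y_j$. The greedy choice at step $\min(j,n-K)$ and~\eqref{eq:super} then give $\min(\Delta_j,\theta)\le\Phi(y+z_j)-\Phi(y)$. We sum over $j\notin S$ and telescope using~\eqref{eq:super}:
\[
\Phi(y)+(K+1-B)\theta\le\Phi(y+z)-\Phi(y).
\]
Therefore $(K+1-B)\theta\le(\|y\|+\|z\|)^b-2\|y\|^b\le\gamma_b\|z\|^b$.

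Let $f$ be the sum of the greedy profiles of the consumers in $F$. Their ranks are at most $n-K$, so~\eqref{eq:super} gives $\|f\|^b\le\sum_{j\in F}\Delta_j\le B\theta$. Serve $F$ by the greedy profiles and every other consumer $j$ by $z_j$. This is feasible by~\eqref{eq:incl} and costs at most $(\|z\|+\|f\|)^b$.
\end{IEEEproof}

The exponent $1/b$ cannot be improved in one round, even for total-energy demands.

\begin{thm}\label{thm:onelower}
Let $B$ be even and $B\le K\le B^2/8$. For total-energy demands and the power cost, every one-round strategy, deterministic or randomized, has damage ratio at least $1+\frac b4\big(\frac B{5K}\big)^{1/b}$.
\end{thm}
\begin{IEEEproof}
Let $q=B/2$, $m=\lceil4K/B\rceil$ and $\eta=m^{-1/b}$. Then $m\le B/2$ and $m\le5K/B$. For each slot $t\le m$ there are one large report $(t,t,1)$ and $q$ small reports $(t,t,\eta/q)$. In some slot $t^*\le m$, the expected number of verified small reports is at most $K/m\le q/2$.

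Let the small demands at $t^*$ and the large demands at all other slots have true deadline $T$, and let the remaining reports be genuine. This attack alters $q+m-1\le B$ demands. As $T\to\infty$, the cost $C(X)$ tends to $1+(m-1)\eta^b<2$. The expected final load at $t^*$ is at least $1+\eta/2$, and the other $m-1$ slots each carry at least $\eta$. The expected cost is thus at least $1+b\eta/2+(m-1)\eta^b$, and the ratio is at least $1+b\eta/4$ for large $T$.
\end{IEEEproof}

\subsubsection{Two Rounds}
Verifying the largest bills in a second round is not obviously enough, because the answers change the prices again. However, since windows are intervals, all future prices can be bounded in advance. For a load $u$, define its maximal function by
\[
(Mu)_t=\max_{I\ni t}\frac1{|I|}\sum_{\tau\in I}u_\tau,
\]
where $I$ ranges over the intervals of slots.

\begin{lem}\label{lem:max}
Let $u$ be the load of a schedule for a current total-energy instance $Z$. Let $Z'$ arise from $Z$ by any further verifications, and let $v$ be its optimal load. Then $v\le Mu$. Moreover, $\|Mu\|\le\frac{2b}{b-1}\|u\|$.
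\end{lem}
\begin{IEEEproof}
An optimal schedule serves each piece only in the least loaded slots of its window, since otherwise moving a little energy would lower the cost. Fix $t$ with $v_t=h>0$, and let $I$ be the maximal interval containing $t$ on which $v\ge h$. If a piece of $Z'$ receives energy in $I$, then $v\ge h$ on its whole window, so that window lies in $I$. Each such piece is either a piece of $Z$, or a true demand whose pieces in $Z$ lie in its window and have the same total energy. In both cases $u$ delivers all this energy within $I$. Hence $h|I|\le\sum_{\tau\in I}v_\tau\le\sum_{\tau\in I}u_\tau$, which proves $v\le Mu$.

The second claim is the Hardy--Littlewood inequality, whose proof we recall. The set $\{t:(Mu)_t>h\}$ is a union of intervals on which the average of $u$ exceeds $h$. A minimal subcover contains each slot at most twice, so
\[
h\,\big|\{t:(Mu)_t>h\}\big|\le2\sum_{t:(Mu)_t>h}u_t .
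\]
Multiplying by $bh^{b-2}$ and integrating over $h>0$ gives $\|Mu\|^b\le\frac{2b}{b-1}\ip{(Mu)^{b-1}}u$. H\"older's inequality completes the proof.
\end{IEEEproof}

\begin{algorithm}[H]
\caption{Two-Round Verification}\label{alg:two}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:greedy} with $\lceil K/2\rceil$ verifications;
\STATE Compute an optimal schedule $(x_j)$ of the current instance, with load $u$, and set $\mu_j=b\ip{(Mu)^{b-1}}{x_j}$;
\STATE Verify the $\lfloor K/2\rfloor$ unverified consumers with the largest $\mu_j$, or all of them if fewer remain.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:two}
Consider total-energy demands and the power cost. Let $K\ge4B$, $|S|\le B$, and $c_b=2b\big(\frac{2b}{b-1}\big)^{b-1}(1+\gamma_b^{1/b})^b$. Algorithm~\ref{alg:two} achieves
\[
C(Z)\le(1+c_bB/K)\,C(Y^S).
\]
Moreover, every unverified consumer has a bill of at most $c_bC(Y^S)/K$, and this remains true after any further verifications.
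\end{thm}
\begin{IEEEproof}
Since $\lceil K/2\rceil\ge2B$, Theorem~\ref{thm:one} gives $\|u\|^b\le(1+\gamma_b^{1/b})^bC(Y^S)$. By H\"older's inequality and Lemma~\ref{lem:max},
\[
\sum_j\mu_j=b\ip{(Mu)^{b-1}}u\le b\|Mu\|^{b-1}\|u\|\le\tfrac12c_bC(Y^S).
\]
A consumer $j$ that remains unverified therefore has $\mu_j\le\frac{c_bC(Y^S)}{2(\lfloor K/2\rfloor+1)}\le c_bC(Y^S)/K$. In any later instance, with optimal load $v$, its bill is at most $b\ip{v^{b-1}}{x_j}\le\mu_j$ by~\eqref{eq:bill} and Lemma~\ref{lem:max}. This proves the second claim. The first follows from Lemma~\ref{lem:price} with $\rho=1$.
\end{IEEEproof}

\subsection{Randomized Strategies}

Theorem~\ref{thm:exact} gives $R_E=1+(b+o(1))B/K$ as $K/B\to\infty$. We now determine how much the operator gains by making its choices unpredictable.

\begin{thm}\label{thm:rand}
For the power cost with fixed $b>1$, as $K/B\to\infty$,
\[
R^{\rm rand}_E(B,K)=1+\Big(\frac b4+o(1)\Big)\frac BK .
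\]
\end{thm}
\begin{IEEEproof}
\emph{Lower bound.} Let $2K$ consumers report $(1,1,1)$, and let a uniformly random set of $B$ of them have the true demand $(1,T,1)$. We may assume that exactly $K$ consumers are verified. By symmetry, each verification finds an altered demand with probability $B/(2K)$. So $B/2$ altered demands remain unverified in expectation, and by Jensen's inequality the expected cost is at least $(2K-B/2)^b$. Since $C(X)\to(2K-B)^b$ as $T\to\infty$, we get $R^{\rm rand}_E\ge(1+\frac B{4K})^b\ge1+\frac{bB}{4K}$.

\emph{Strategy.} Fix $\varepsilon\in(0,1/3)$ and an integer $r\ge1$. First run Algorithm~\ref{alg:two} with $K_0=\lfloor\varepsilon K\rfloor$ verifications, where $K_0\ge4B$ once $K/B$ is large. Let $(x_j)$ be an optimal schedule of the resulting instance, with load $u$, and put
\[
\theta=\frac{b\|u\|^b}{(1-3\varepsilon)K}.
\]
Draw independent uniform variables $U_j\in[0,1]$, once for each consumer. Then perform $r$ rounds. In round $i$, compute the optimal load $v^i$ and the bills $w^i_j$ of the current instance, and verify every unverified $j$ with $w^i_j\ge\theta U_j$. Stop if this would exceed $K$ verifications in total.

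Let $S$ be the set of altered demands and normalize $C(X)=1$. By Theorem~\ref{thm:two}, $\|u\|^b\le1+\delta$ with $\delta=c_bB/K_0$. We first analyze the process without the stopping rule. All $o(1)$ terms refer to $K/B\to\infty$ with $\varepsilon$ and $r$ fixed, and are uniform over instances.

\emph{Number of verifications.} The loads $u$ and $v^i$ are feasible for $X$, so $\|(u+v^i)/2\|\ge1$. Both have norm at most $(1+\delta)^{1/b}$. Since $\ell_b$ is uniformly convex~\cite{Cl}, $\|v^i-u\|=o(1)$. Thus $\bar v=\max_iv^i$ satisfies $\|\bar v\|\le\|u\|+\sum_i\|v^i-u\|=(1+o(1))\|u\|$. By~\eqref{eq:bill} and H\"older's inequality,
\[
\sum_j\max_iw^i_j\le b\ip{\bar v^{\,b-1}}u\le(1+o(1))\,b\|u\|^b .
\]
Verifying a genuine report does not change the instance, so all loads and bills are functions of $(U_j)_{j\in S}$. Condition on these variables. The number of consumers outside $S$ that are verified in the $r$ rounds is then a sum of independent indicators, with mean at most $(1-3\varepsilon+o(1))K$. There are at most $K_0+B\le(\varepsilon+o(1))K$ other verifications. By Chebyshev's inequality, the total exceeds $K$ with probability $O(1/(\varepsilon^2K))=o(1)$.

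\emph{Cost.} Let $F_i$ be the set of members of $S$ that are unverified at the start of round $i$. By Lemma~\ref{lem:price} with $\rho=1$, the final cost is at most $1+\sum_{j\in F_i}w^i_j$ for each $i$. It is therefore at most
\begin{equation}\label{eq:avg}
1+\frac1r\sum_{j\in F_1}\ \sum_{i:\,j\in F_i}w^i_j .
\end{equation}
Fix $j\in F_1$ and condition on all the variables except $U_j$. Let $\hat w^i$ be the bill of $j$ in round $i$ of the modified run in which $j$ is never verified. This number does not depend on $U_j$, and the actual run agrees with the modified one until $j$ is verified. If $j$ is still unverified after round $i$, then $w^i_j=\hat w^i<\theta U_j$. The expected contribution of this event to the inner sum in~\eqref{eq:avg} is at most
\[
\hat w^i\max(0,1-\hat w^i/\theta)\le\theta/4 .
\]
The only other term comes from the round in which $j$ is verified, and it is at most $c_b/K_0$ by Theorem~\ref{thm:two}. So the expected cost is at most $1+B\theta/4+\delta/r$.

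The cost never exceeds $1+\delta$, so the stopping rule adds only $o(1)\delta$. We conclude that
\[
\limsup_{K/B\to\infty}\ \frac KB\big(R^{\rm rand}_E-1\big)\le\frac b{4(1-3\varepsilon)}+\frac{c_b}{\varepsilon r}.
\]
Let $r\to\infty$ and then $\varepsilon\to0$.
\end{IEEEproof}

\subsection{Online Attacks}\label{sec:online}

An online attacker can withhold a demand until its deadline, and verifying it at that point is too late. The bills can still guide a defense over successive periods, such as days. In each period the demands and the cost function are arbitrary. The operator protects $K<n$ channels in advance. The attacker sees which ones and may alter any of the other demands. Let $Y^i$ be the reported instance of period $i$, and let $C^i_\rho$ denote optimal costs in that period.

The operator keeps an account for each consumer, initially zero. In each period it protects the $K$ largest accounts. After the period it computes the bills of $Y^i$ and adds the bill of each \emph{unprotected} consumer to that consumer's account. It is never told which reports were forged.

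\begin{thm}\label{thm:online}
Let the demand sets be convex and the costs nondecreasing and convex. Let $w_{\max}$ be the largest bill of an unprotected consumer in any of the periods $1,\dots,N$. For all $|S|\le B\le K$ and $\rho=(K+1)/(K+1-B)$,
\[
\sum_{i=1}^NC^i(Y^i)\le\sum_{i=1}^NC^i_\rho\big((Y^i)^S\big)+\rho Bw_{\max}.
\]
\end{thm}
\begin{IEEEproof}
Let $\overline W$ be the sum of all bills in all periods. At the start of the last period in which $j$ is unprotected, $K$ other accounts are at least as large as that of $j$. So every final account is at most $\overline W/(K+1)+w_{\max}$. Apply Lemma~\ref{lem:price} in each period, treating protected consumers as verified, and sum. The terms $w(F)$ add up to the final accounts of $S$. The total error is therefore at most $\rho B(\overline W/(K+1)+w_{\max})-(\rho-1)\overline W=\rho Bw_{\max}$.
\end{IEEEproof}

If the attacker controls a fixed unknown set of $B$ channels, we can take $S$ to be that set, and the comparison is with the attack-free demands. An operator who schedules online with a $c$-competitive algorithm pays at most $c$ times the left-hand side.

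\section{Constant-Power Demands: Verification Strategies and Performance Bounds}\label{sec:cp}

Constant-power profiles cannot be averaged, and this changes the tradeoff. We show that Algorithm~\ref{alg:leave} is still asymptotically optimal, including the leading constant. In place of averaging, we complete one partial schedule with profiles borrowed from another. For an integer $\kappa\ge1$, define
\[
\Gamma_b(\kappa)=\max_{0\le\eta\le1}\frac{(1+\eta)^b+\kappa\eta^b}{1+\kappa\eta^b}.
\]
The following inequality will be applied in each time slot.

\begin{lem}\label{lem:slot}
Let $z_0,\dots,z_\kappa\ge0$. For $i\ne m$ let $f_{im}\ge0$, and suppose that $\sum_{i\ne m}f_{im}\le z_m$ for each $m$. Then
\[
\frac1\kappa\sum_m\sum_{i\ne m}(z_i+f_{im})^b\le\Big(\Gamma_b(\kappa)+\frac{2^b-1}\kappa\Big)\sum_iz_i^b .
\]
\end{lem}
\begin{IEEEproof}
The claim is trivial if all $z_i$ vanish. Otherwise, by symmetry and scaling, assume $z_0=\max_iz_i=1$. The increment $(z+f)^b-z^b$ is nondecreasing in $z$ and superadditive in $f$. Hence, for each $m$,
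\[
\sum_{i\ne m}\big[(z_i+f_{im})^b-z_i^b\big]\le\sum_{i\ne m}\big[(1+f_{im})^b-1\big]\le(1+z_m)^b-1 .
\]
Define $\eta\in[0,1]$ by $\kappa\eta^b=\sum_{m\ge1}z_m^b$. Minkowski's inequality gives $\frac1\kappa\sum_{m\ge1}(1+z_m)^b\le(1+\eta)^b$. Each $z_i^b$ appears for $\kappa$ values of $m$, so the left-hand side of the lemma is at most
\[
(1+\kappa\eta^b)+\big((1+\eta)^b-1\big)+\frac{2^b-1}\kappa .
\]
The claim follows because $\sum_iz_i^b=1+\kappa\eta^b\ge1$.
\end{IEEEproof}

\begin{thm}\label{thm:cp}
For the power cost and $K=\kappa B$ with an integer $\kappa\ge1$,
\begin{equation}\label{eq:cp}
\frac\kappa{\kappa+1}\Gamma_b(\kappa)\le R_P(B,K)\le\Gamma_b(\kappa)+\frac{2^b-1}\kappa .
\end{equation}
Algorithm~\ref{alg:leave} with $\rho=1$ achieves the upper bound relative to $C(Y^S)$ for every $|S|\le B$. For fixed $b>1$ and arbitrary $B$ and $K$ with $K/B\to\infty$,
\[
R_P(B,K)=1+(1+o(1))\,(b-1)^{1-1/b}\,(B/K)^{1/b}.
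\]
\end{thm}
\begin{IEEEproof}
\emph{Upper bound.} For $i\ne m$, serve each $j\notin D_i$ by $x^i_j$ and each $j\in D_i$ by $x^m_j$. By Lemma~\ref{lem:leave}, this is a schedule for the final instance. Its load is $y^i+f^{im}$, where $f^{im}=\sum_{j\in D_i}x^m_j$. The sets $D_i$ are disjoint, so $\sum_{i\ne m}f^{im}\le y^m$. Apply Lemma~\ref{lem:slot} in every slot and sum. Since there are $\kappa(\kappa+1)$ pairs $(i,m)$,
\[
(\kappa+1)C(Z)\le\frac1\kappa\sum_m\sum_{i\ne m}\Phi(y^i+f^{im})\le\Big(\Gamma_b(\kappa)+\frac{2^b-1}\kappa\Big)\sum_{i=0}^\kappa\Phi(y^i).
\]
Each $\Phi(y^i)$ is at most $C(Y^S)$ by Lemma~\ref{lem:leave}.

\emph{Lower bound.} Let $\eta>0$ attain $\Gamma_b(\kappa)$, and put $L=K+B$ and $T=L+B$. There is one large report $(1,L,B,1)$, and a small report $(t,t,1,\eta)$ for each $t\le L$. Run the strategy with every verification confirming the report. The large demand must share $B$ slots with small ones, so the operator pays $B(1+\eta)^b+K\eta^b$.

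At least $B$ small reports remain unverified. Let $B$ of them have true deadline $T$, and let all other reports be genuine. These $B$ demands can move to separate slots after $L$, and the large demand can use the slots that they vacate. So $C(X)\le B+L\eta^b$, and the ratio is at least
\[
\frac{(1+\eta)^b+\kappa\eta^b}{1+(\kappa+1)\eta^b}\ge\frac\kappa{\kappa+1}\Gamma_b(\kappa).
\]

\emph{Asymptotics.} We have $\Gamma_b(\kappa)-1=\max_{0\le\eta\le1}\frac{(1+\eta)^b-1}{1+\kappa\eta^b}$. Differentiation shows that
\[
\max_{\eta\ge0}\frac{b\eta}{1+\kappa\eta^b}=(b-1)^{1-1/b}\kappa^{-1/b},
\]
attained at $\kappa\eta^b=1/(b-1)$. This point lies in $[0,1]$ for large $\kappa$. Fix $\eta_0\in(0,1)$. For $\eta\le\eta_0$, the numerator $(1+\eta)^b-1$ lies between $b\eta$ and $b\eta(1+\eta_0)^{b-1}$. For $\eta>\eta_0$, the quotient is at most $2^b/(\kappa\eta_0^b)=o(\kappa^{-1/b})$. Letting $\kappa\to\infty$ and then $\eta_0\to0$ gives $\Gamma_b(\kappa)-1\sim(b-1)^{1-1/b}\kappa^{-1/b}$. Both sides of~\eqref{eq:cp} differ from $\Gamma_b(\kappa)$ by $O(1/\kappa)$. Finally, $R_P$ is nonincreasing in $K$, which extends the formula to all $K$.
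\end{IEEEproof}

Scheduling constant-power demands is strongly NP-hard even without an attacker~\cite{AZ15}, so Theorem~\ref{thm:cp} concerns the information that the operator needs. Choosing whom to verify is easy up to a constant factor. For $K\ge2B$, Algorithm~\ref{alg:greedy} attains an excess of order $(B/K)^{1/b}$ in a single round, by Theorem~\ref{thm:one}. Each of its subproblems is solved by placing every piece in the least loaded slots of its window.

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates Theorems~\ref{thm:exact} and~\ref{thm:cp} for the quadratic cost. In this case $\Gamma_2(\kappa)=1+(1+\sqrt{1+4\kappa})/(2\kappa)$ for $\kappa\ge2$. The entries are worst-case values and involve no simulation.

\begin{table}[h]
\centering
\caption{Optimal deterministic damage ratio for $b=2$.}\label{tab}
\begin{tabular}{l|cccc}
$K/B$ & 2 & 6 & 20 & 110\\\hline
Total-energy, exact value to three decimals & 2.250 & 1.361 & 1.103 & 1.018\\
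Constant-power, lower bound & 1.33 & 1.28 & 1.19 & 1.09\\
Constant-power, upper bound & 3.50 & 2.00 & 1.40 & 1.13
\end{tabular}
\end{table}

For example, suppose that the attacker can alter $0.1\%$ of the total-energy demands. With no verification, the worst-case damage is unbounded. Verifying $2\%$ of the demands limits the excess cost to $10.25\%$ on every instance.

\section{Observations and Suggestions}\label{sec:obs}

\noindent{\bf Timing of the Defense:} Within one period, protecting known channels gives no bounded ratio unless all of them are protected. Verifying $B$ well-chosen demands after the reports arrive already gives the ratio $2^b$ for total-energy demands. This is a reason to collect flexible demands ahead of time.

\noindent{\bf Delay Tolerance:} In~\cite{AZ15}, more flexibility gives the attacker more room. Once $K\ge B$, the damage ratio is bounded independently of the window lengths, so the operator need not restrict flexibility to obtain a guarantee.

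\noindent{\bf Rounds and Randomness:} For total-energy demands, a second round can improve the exponent in the excess cost. Further rounds and randomization improve only the constant.

\noindent{\bf Type of Demand:} Loads with adjustable power are cheaper to defend than loads with fixed power. Under the quadratic cost, a deterministic operator needs about $2B/\varepsilon$ verifications for the former and $B/\varepsilon^2$ for the latter to guarantee a small excess $\varepsilon$.

\section{Conclusion}\label{sec:conc}

We have determined how far a limited number of verifications can contain stealthy attacks on demand scheduling, for an offline operator with a power cost. The deterministic tradeoff is exact for total-energy demands when $B$ divides $K$, and asymptotically sharp for constant-power demands. The same strategy achieves both. For total-energy demands we have also found the asymptotic value of randomization and shown that two rounds give the optimal order. The exact ratio when $B$ does not divide $K$, the sharp randomized ratio for constant-power demands, and the optimal tradeoff against online attacks remain open.

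\begin{thebibliography}{99}
\bibitem{AZ15} Y. Abdallah, Z. Zheng, N. B. Shroff, H. El Gamal, and T. M. El-Fouly, ``The impact of stealthy attacks on smart grid performance: Tradeoffs and implications,'' arXiv:1502.06004, 2015.
\bibitem{AZ12} Y. Abdallah, Z. Zheng, N. B. Shroff, and H. El Gamal, ``On the efficiency-vs-security tradeoff in the smart grid,'' in \emph{Proc. IEEE CDC}, 2012, arXiv:1209.1763.
\bibitem{KT} I. Koutsopoulos and L. Tassiulas, ``Control and optimization meet the smart power grid: Scheduling of power demands for optimal energy management,'' arXiv:1008.3614, 2010.
\bibitem{YDS} F. Yao, A. Demers, and S. Shenker, ``A scheduling model for reduced CPU energy,'' in \emph{Proc. IEEE FOCS}, 1995.
\bibitem{KP} T. T. Kim and H. V. Poor, ``Strategic protection against data injection attacks on power grids,'' \emph{IEEE Trans. Smart Grid}, vol. 2, no. 2, 2011.
\bibitem{GCQ} J. Giraldo, A. C\'ardenas, and N. Quijano, ``Attenuating the impact of integrity attacks on real-time pricing in smart grids,'' arXiv:1410.5111, 2014.
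\bibitem{Day} T. Dayaratne et al., ``Guarding the grid: Enhancing resilience in automated residential demand response against false data injection attacks,'' arXiv:2312.08646, 2023.
\bibitem{ZZS} M. Zhang, Z. Zheng, and N. B. Shroff, ``Defending against stealthy attacks on multiple nodes with limited resources: A game-theoretic analysis,'' arXiv:1508.01950, 2015.
\bibitem{FTZ} D. Fotakis, C. Tzamos, and E. Zampetakis, ``Who to trust for truthfully maximizing welfare?'' arXiv:1507.02301, 2015.
\bibitem{GTZ} T. Gouleakis, C. Tzamos, and M. Zampetakis, ``Certified computation from unreliable datasets,'' in \emph{Proc. COLT}, 2018, arXiv:1709.03926.
\bibitem{DEMM} C. D\"urr, T. Erlebach, N. Megow, and J. Mei{\ss}ner, ``Scheduling with explorable uncertainty,'' in \emph{Proc. ITCS}, 2018.
\bibitem{BDKLP} E. Bampis, K. Dogeas, A. Kononov, G. Lucarelli, and F. Pascual, ``Speed scaling with explorable uncertainty,'' in \emph{Proc. ACM SPAA}, 2021, pp. 83--93.
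\bibitem{HM} D. S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol. 32, no. 1, 1985.
\bibitem{BE} R. Bar-Yehuda and S. Even, ``A linear-time approximation algorithm for the weighted vertex cover problem,'' \emph{J. Algorithms}, vol. 2, no. 2, 1981.
\bibitem{BFJL} M. Brill, R. Freeman, S. Janson, and M. Lackner, ``Phragm\'en's voting methods and justified representation,'' in \emph{Proc. AAAI}, 2017.
\bibitem{AAG} B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter, ``Load balancing in the $L_p$ norm,'' in \emph{Proc. IEEE FOCS}, 1995.
\bibitem{BKP} N. Bansal, T. Kimbrel, and K. Pruhs, ``Speed scaling to manage energy and temperature,'' \emph{J. ACM}, vol. 54, no. 1, 2007.
\bibitem{MAE} A. Metwally, D. Agrawal, and A. El Abbadi, ``Efficient computation of frequent and top-$k$ elements in data streams,'' in \emph{Proc. ICDT}, 2005.
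\bibitem{Cl} J. A. Clarkson, ``Uniformly convex spaces,'' \emph{Trans. Amer. Math. Soc.}, vol. 40, no. 3, 1936.
\end{thebibliography}

\end{document}
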